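# A Separation Result Between Secret Data and Secret Keys in Poisoning Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-oblivious poisoning adversary knows the learning algorithm and the data distribution, but not the sampled training set. Deng et al. showed that this ignorance protects the Lasso, and compared the hidden sample to the secret randomness of cryptography. In this work, we ask whether a secret training set is as good as a secret key.

We show that $n$ secret rows yield a uniform key of any length that survives $\Omega(n/\log n)$ arbitrary poison rows. This is optimal for keys of $\Omega(\log n)$ bits. Our main theorem shows that not even one bit survives a linear budget. For every distribution and every deterministic learner that ignores the order of its rows, $n/\log^{1/7}n$ rows chosen *independently of the data* erase the clean output. The poisoned dataset then gives only a vanishing advantage over a blind guess of that output.

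Consequently, for Gaussian feature selection, the best tolerable budget is $\Theta(\sqrt n)$ when nothing is secret, $n/\log^{\Theta(1)}n$ when the data is secret, and $\Theta(n)$ with a secret key.

## 1 Introduction

A poisoning adversary adds examples to a training set in order to change what is learned. Randomized defenses, such as subsampling and random thresholds, rely on coins that the adversary cannot predict. We call these coins a *key*.

**Data-oblivious poisoning.** Deng et al. [1] pointed to another source of unpredictability: the training sample itself. In their game, the adversary wins if its rows change the set of selected features. They found a Gaussian problem on which a data-aware adversary beats the Lasso, while a data-oblivious one with the same budget does not. They suggested designing defenses that use the secrecy of the data as cryptography uses secret randomness.

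**Is the training set a key?** Unlike a key, the training set reaches the learner already mixed with the poison. A hash of the whole dataset is unpredictable, but one extra row changes it. The smallest hash value of a row survives many random rows, but not one chosen row. This leads to our question.

> *Can a secret training set replace a secret key? How much poison can a learner withstand while producing an output that the adversary cannot predict?*

**Implications of our answer.**

- **Secret-key defenses transfer.** When rows have a continuous component, any keyed defense can be made deterministic against data-oblivious adversaries, up to budgets of order $n/\log n$.
- **Secret data is strictly weaker than a key.** At any constant poisoning rate, a deterministic output can be stable only if it is essentially predictable from the distribution.
- **Secret data is still valuable.** For deterministic feature selection, hiding the data nearly squares the best tolerable budget.

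### 1.1 Our Contributions

**Extracting a key.** We place the rows on a circle and use the position of the longest empty arc as the key. It is uniform, and $k$ oblivious rows change it with probability at most $k(1+\ln n)/n$ (Theorem 3.2).

**Erasing any output.** Let $p$ be the probability of a learner's most likely clean output. We give an oblivious attack that changes the output with probability $1-p-o(1)$ using $n/\ln^{1/7}n$ rows (Theorem 3.3). The constant $1-p$ is optimal, and the bound does not depend on the dimension. For polynomially small $p$, we show that $O(n/\log n)$ rows suffice, which matches the extractor.

**Separation for feature selection.** These results separate three levels of secrecy on one sparse regression problem (Theorem 3.1).

**Short keys.** One bit can survive $\Omega(n\log\log n/\log n)$ rows, which is more than any long key can (Appendix A). For one bit, we do not determine the exact power of the logarithm.

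### 1.2 Related Work

Mahloujifar, Diochnos and Mahmoody [2] poison every deterministic learner with $\tilde O(\sqrt n)$ data-aware substitutions. Our data-aware bound is an injection version of their argument. Their attack needs to see the sample.

Blanc et al. [3] and Blanc and Valiant [4] show that oblivious and adaptive contamination are equivalent up to polynomial factors in the sample size. Their reduction subsamples with private coins, which is the resource that we remove. Canonne et al. [5] separate the two models for mean testing. These works do not ask whether an output with several acceptable values can be kept unchanged.

In collective coin flipping, $o(n)$ players can bias any Boolean function. This is due to Kahn, Kalai and Linial [6] for bits, and to Chattopadhyay and Gurumukhani [7] for arbitrary alphabets. Those coalitions see the honest inputs, whereas ours sees nothing. Fuzzy extractors [8] obtain stable keys by storing helper data. Bogdanov and Mossel [9] use no helper data, but their noise is random.

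The closest technical work is the global hypercontractivity of Keevash, Lifshitz, Long and Minzer [10]. Our Lemma C.2 is a Poisson version of their inequality. Their results give restrictions that raise the mean of a function of total influence $r$ by $e^{-O(r)}$, while we need to remove essentially all information about it. We also borrow the energy-decrement argument of weak regularity [11], and the idea of splitting a polynomial into products and a part with small flattenings [12]. To our knowledge, the erasure theorem is new even with the budget $0.01n$.

## 2 Defining Threat Models: Secret Data and Secret Keys

**Notation.** A dataset is a finite multiset of rows from a standard Borel space $\mathcal X$, and $S+Z$ is the multiset union. A *selector* $F$ is a measurable map from datasets to a finite set, such as the subsets of $[d]$. A *keyed selector* $F_K$ also receives a uniform key $K\in[0,1)$.

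**Definition 2.1** (Poisoning games, after [1]). The data-oblivious game has parameters $(k,\mathcal D,F,n)$.

1. The adversary, knowing the parameters, chooses a dataset $Z$ of at most $k$ rows.
2. The challenger samples $S\gets\mathcal D^n$.
3. The adversary wins if $F(S+Z)\ne F(S)$.

In the data-aware game, the adversary sees $S$ before choosing $Z$. For a keyed selector, both evaluations use the same key, which the adversary does not see. The *advantage* is the supremum of the winning probability over adversaries. We denote the data-oblivious advantage by $\mathsf{Adv}_k(F)$.

**Why no norm bound?** The game in [1] requires poison rows to have small norm. An arbitrary selector could discard such rows from Gaussian data, so we drop the requirement. Our defenses allow arbitrary poison. The attacks of Theorem 3.3 satisfy every constraint on single rows that clean rows satisfy almost surely.

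**Why multisets?** As in [1], the selector ignores the order of the rows. If it knew that the first row was clean, it could read a key from that row.

**What about public coins?** Coins that are published before the instance is chosen can be fixed, which leaves a deterministic selector. In Theorem 3.1, the key only needs to stay hidden until the instance is chosen.

## 3 Separating Secret Data from Secret Keys for Feature Selection

**The feature selection problem.** Fix $s\ge1$ and $\beta\in(0,1]$. Let $\theta\in\mathbb R^d$ range over vectors with at most $s$ nonzero entries and $\|\theta\|_2\le1$. A row of $\mathcal D_\theta$ is $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and $y=\langle\theta,x\rangle+\mathcal N(0,1/4)$.

A selector is *accurate* if for every $\theta$, with probability at least $0.9$,
$$\{i:|\theta_i|\ge\beta\}\subseteq F(S)\subseteq\operatorname{Supp}(\theta).$$
It *tolerates* budget $k$ if the advantage is at most $0.1$ for every $\theta$.

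**Theorem 3.1** (Three levels of secrecy). *Let $n\to\infty$ with $\ln d=o(n)$. The largest budget tolerated by an accurate selector is:*

1. *$\Theta(\sqrt n)$ for deterministic selectors and data-aware adversaries;*
2. *between $\Omega(n/\log n)$ and $O(n/\log^{1/7}n)$ for deterministic selectors and data-oblivious adversaries;*
3. *$\Theta(n)$ for keyed selectors and either kind of adversary.*

**The main idea behind the proof.** A keyed selector compares feature scores with a random threshold, which is rarely close to any score. A deterministic selector has a borderline signal strength at which it selects a feature with probability $1/2$. There its decision is a random bit extracted from the data. The problem is therefore to understand how stable such bits can be.

### 3.1 Extracting and Erasing Keys

**Theorem 3.2** (Extraction). *Suppose a clean row is a pair $(v,u)$, where the tag $u$ is uniform on $[0,1)$ and independent of $v$. Let $F_K$ be a keyed selector that reads only the $v$-parts. There is a deterministic selector $F'$ such that $F'(S)$ has the same distribution as $F_K(S)$ and*
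$$\mathsf{Adv}_k(F')\le\mathsf{Adv}_k(F_K)+\frac{k(1+\ln n)}n .$$

**Theorem 3.3** (Erasure). *There are absolute constants $c,C>0$ such that the following holds for all $n\ge C$. Let $\mathcal D$ be any distribution, let $F$ be any deterministic selector, and let $p=\max_o\Pr[F(S)=o]$.*

*(a) If $k\ge n/\ln^{1/7}n$, then*
$$\mathsf{Adv}_k(F)\ge1-p-\frac C{\ln n}.$$

*(b) For every $k\le n$,*
$$\mathsf{Adv}_k(F)\ge1-C\exp\Big(-c\,\frac kn\,\min\{\ln(1/p),\ln n\}\Big).$$

*In each case there is one random $Z$, independent of $S$, for which the same lower bound holds for $\Pr[g(S+Z)\ne F(S)]$ for every function $g$.*

The term $1-p$ cannot be improved, since a selector may return its most likely clean output whenever it receives more than $n$ rows.

**Corollary 3.4** (Robustness of keys). *Let $\mathcal D$ be atomless. Let $k^*(n,p)$ be the largest $k$ for which some deterministic $F$ has $\max_o\Pr[F(S)=o]\le p$ and $\mathsf{Adv}_k(F)\le0.1$. For fixed $a>0$ and $0<p\le n^{-a}$,*
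$$k^*(n,p)=\Theta(n/\log n).$$
*For one nearly balanced bit,*
$$\Omega(n\log\log n/\log n)\le k^*(n,0.6)\le O(n/\log^{1/7}n).$$

*Proof.* Some measurable function of a row is uniform on $[0,1)$, and we use it as the tag. The lower bounds follow from Theorem 3.2 with $F_K=\lfloor\lceil1/p\rceil K\rfloor$ and from Proposition A.1. The upper bounds follow from Theorem 3.3. ∎

We now sketch the proof of Theorem 3.3. Full proofs of all three theorems are in Appendix C.

**Long keys are erasable.** Expand the clean output in orthogonal polynomials of the sample. Fresh random rows erase the high degrees. Part of the low-degree expansion is carried by rare, influential groups of rows, and planting decoys of these groups erases it. When $p$ is small, hypercontractivity shows that little else remains.

**Single bits are erasable.** Now the remaining polynomial need not be small, as majority shows. We split it into products of lower-degree terms and a regular part. Erasing one factor erases a product. For the regular part, we construct a path of poison distributions that shifts it at constant speed, and we choose a random point on a long stretch of this path.

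## 4 Conclusion

A secret training set works as a secret key up to a poisoning rate of order $1/\log n$. For long keys this rate is optimal, and at any constant rate no unpredictable output survives. Our attacks are information-theoretic and are not claimed to be efficient, so a data-derived key might still resist efficient adversaries at a constant rate. We leave this open, together with the exact threshold for one bit.

## A A More Robust Key of One Bit

**Proposition A.1.** *If rows have uniform tags, there is a deterministic $F$ with values in $\{0,1\}$ such that $\Pr[F(S)=1]=1/2+o(1)$ and $\mathsf{Adv}_k(F)\le0.1$ for some $k=\Omega(n\log\log n/\log n)$.*

*Proof.* Divide the tags into $n^3$ equal cells, and identify a dataset with its set of occupied cells. Put
$$r=\lceil4\ln n/\ln\ln n\rceil,\qquad c=10^{-5},\qquad k=\lfloor cn/r\rfloor,\qquad \sigma^2=\binom nr.$$
Draw independent standard Gaussians $g_A$, one for each $r$-set of cells. Let $Q(Y)=\sum_{A\subseteq Y}g_A$ and $F=\mathbf 1\{Q>0\}$. We show that a typical $g$ works, even though the adversary knows it.

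For a set $Z$ of at most $k$ cells, consider the seminorm
$$q_Z(g)=\big(\mathbb E_S(Q(S\cup Z)-Q(S))^2\big)^{1/2}.$$
Its second moment is at most $\binom{n+k}r-\binom nr\le4c\sigma^2$.

To bound its Lipschitz constant, group the sets $A\subseteq S\cup Z$ by $i=|A\cap Z|\ge1$. Group $i$ has at most $\binom kin^{r-i}$ members. A given $A$ belongs to it with probability at most $n^{-2(r-i)}$. Cauchy–Schwarz within each group gives, for large $n$,
$$q_Z(g)\le r\binom kr^{1/2}\|g\|_2\le r\,r^{-r/2}\sigma\|g\|_2\le\frac{r\sigma}n\|g\|_2.$$
By Gaussian concentration, $\Pr[q_Z>3\sqrt c\,\sigma]\le e^{-cn^2/(2r^2)}$. There are at most $e^{4n\ln n}$ sets $Z$. So with probability $1-o(1)$, all of them satisfy $q_Z\le3\sqrt c\,\sigma$.

Two independent samples $S,S'$ occupy $2n$ distinct cells with probability $1-O(1/n)$. In that case $Q(S)/\sigma$ and $Q(S')/\sigma$ are independent standard Gaussians over the choice of $g$. By Chebyshev's inequality, for each fixed interval $I$, the quantity $\Pr_S[Q(S)/\sigma\in I]$ converges in probability to the Gaussian measure of $I$.

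Hence, for a typical $g$, the bit is asymptotically balanced, and every $Z$ changes it with probability at most
$$\Pr_S[|Q(S)|\le\sigma/20]+400\cdot9c\le0.076+o(1).\qquad∎$$

## B Borrowed Results

**Poisson space.** Let $\mathcal X$ be finite, and let $\nu$ be a measure that is positive on each point. In a dataset $Y\sim\mathrm{Poi}(\nu)$, the multiplicities are independent Poisson variables with means $\nu(x)$. Define
$$D_xf(Y)=f(Y+x)-f(Y),\qquad D_A=\prod_{x\in A}D_x,\qquad\hat f(A)=\mathbb E\,D_Af(Y).$$
Let $\lambda$ be the measure $\sum_{j\ge0}\nu^j/j!$ on multisets.

**Theorem B.1** ([13]). *The map $f\mapsto\hat f$ is unitary from $L^2(\mathrm{Poi}(\nu))$ onto $L^2(\lambda)$.*

In sums over subsets or splittings of a multiset, we treat its rows as distinguishable. We use two elementary identities:
$$\int\sum_{B+C=A}h(B,C)\,\lambda(dA)=\iint h(B,C)\,\lambda(dB)\lambda(dC),\tag{1}$$
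$$D_A(fg)=\sum_{A_1+A_2+A_3=A}D_{A_1+A_2}f\cdot D_{A_2+A_3}g.\tag{2}$$

**Gaussian space.** Let $\varphi$ be the standard Gaussian density on a Euclidean space. For a tensor $T$ of order $j$, put $\nabla_T=\langle T,\nabla^j\rangle$. Its Wick polynomial is $\mathsf H_j(T)=(-1)^j\varphi^{-1}\nabla_T\varphi$.

**Theorem B.2** (Wick calculus; see [14]).

1. *The map $w\mapsto(\mathbb E\nabla^qw)_{q\ge0}$ extends to a unitary from $L^2(\varphi)$ onto the sequences of symmetric tensors with squared norm $\sum_q\|\cdot\|^2/q!$.*
2. *$\|\mathsf H_j(T)\|_2\le\sqrt{j!}\,\|T\|$. For symmetric $T$, we have $\nabla^a\mathsf H_j(T)=\frac{j!}{(j-a)!}\mathsf H_{j-a}(T)$, with $a$ indices left free.*
3. *A product of Wick polynomials is a sum over all partial matchings of indices from different factors. Each matching contributes the Wick polynomial of the tensor product contracted along that matching.*

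For real symmetric $T$, the adjoint of $\nabla_T$ is $w\mapsto(-1)^j\varphi^{-1}\nabla_T(\varphi w)$. The product rule therefore gives
$$\nabla_T^*w=\sum_{c=0}^j\frac{(-1)^c}{c!}\langle\nabla^c\mathsf H_j(T),\nabla^cw\rangle.\tag{3}$$

**Theorem B.3** ([15]). *Any distribution $\mathcal Q$ on $\mathcal X^n$ can be coupled with $\mathcal D^n$ so that the expected Hamming distance is at most $\sqrt{n\,\mathrm{KL}(\mathcal Q\|\mathcal D^n)/2}$.*

## C Omitted Proofs

### C.1 Proof of Theorem 3.1

**Defenses.** Let $\hat c_i$ be the average of $\operatorname{sign}(x_i)\operatorname{sign}(y)$ over the dataset. On clean data its mean is
$$c_i=\frac2\pi\arcsin\frac{\theta_i}{\sqrt{\|\theta\|_2^2+1/4}}.$$
So $c_i=0$ off the support, $|c_i|\ge\beta/2$ when $|\theta_i|\ge\beta$, and always $|c_i|<0.71$.

Select $\{i:|\hat c_i|>\tau\}$, where $\tau\in[\beta/8,\beta/4]$. By Hoeffding's inequality, all clean scores are within $\beta/16$ of their means with probability $1-o(1)$. This gives accuracy.

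Poison moves each score by at most $2k/n$. Suppose $k\le\beta n/32$. On the event above, the output can change only if some $i\in\operatorname{Supp}(\theta)$ has clean $|\hat c_i|$ within $2k/n$ of $\tau$.

- For fixed $\tau$, this has probability $O(s(k+1)/\sqrt n)$, since the relevant binomial point probabilities are $O(1/\sqrt n)$. This gives the defense in item 1.
- For uniform $\tau$, a device familiar from replicable learning [16], it has probability at most $32sk/(\beta n)$. This gives the defense in item 3.

For item 2, use the tag $u=n^2y\bmod1$. Averaging the conditional density of $y$ given $x$ over each grid interval of length $n^{-2}$ changes a row by $O(n^{-2})$ in total variation. It also makes $u$ uniform and independent of the signs. Hence Theorem 3.2 applies to the keyed selector with additional error $O(1/n)$.

**Attacks.** Let $F$ be accurate and deterministic. Along $\theta=te_1$, the probability that $1\in F(S)$ moves continuously from at most $0.1$ at $t=0$ to at least $0.9$ at $t=\beta$. Fix $t$ where it equals $1/2$. Then $p\le1/2$, and Theorem 3.3(a) gives the attack in item 2.

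For item 1, condition $\mathcal D_\theta^n$ on $1\in F(S)$ and on its complement. By Theorem B.3 and the triangle inequality, these two distributions have a coupling at expected distance at most $\sqrt{2n\ln2}$. The distance is at most $2\sqrt n$ with probability at least $0.4$.

Given its sample, the adversary draws a partner from this coupling. If the distance is at most $2\sqrt n$, it injects the partner's differing rows. Both members of the pair lead to the same poisoned multiset, so the adversary wins on at least one of them. Its advantage is at least $0.2$.

For item 3, take independent $S\sim\mathcal D_0^n$ and $S'\sim\mathcal D_{\beta e_1}^n$. Accuracy gives $\Pr[F_K(S)\ne F_K(S')]\ge0.8$. So $F_K(S+S')$ differs from a fixed one of these two outputs with probability at least $0.4$. This is an oblivious attack with budget $n$. ∎

### C.2 Proof of Theorem 3.2

The tags of a dataset $Y$ cut the circle $\mathbb R/\mathbb Z$ into arcs. Let $K(Y)$ be the starting point of the longest arc, with ties broken arbitrarily. Put $F'(Y)=F_{K(Y)}(Y)$.

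On clean data the longest arc is almost surely unique. By rotation invariance, $K(S)$ is uniform. It is also independent of the $v$-parts, so the output distributions agree.

The arc lengths are distributed as $n$ independent standard exponentials divided by their sum, and this normalized vector is independent of the sum. So the longest arc has expected length $\frac1n\sum_{i\le n}\frac1i\le(1+\ln n)/n$. By rotation invariance, this is also the probability that it contains a given poison tag.

If it contains none of the poison tags, it survives, and the other arcs can only shrink. In that case $K(S+Z)=K(S)$. A union bound finishes the proof. ∎

### C.3 Proof of Theorem 3.3

We first state four lemmas, which are proved in Section C.4. They concern a finite $\mathcal X$ and an intensity $\nu$ of total mass $\kappa$.

Let $T=(T_o)$ be a finite family of real functions on multisets of size at most $r$. Put
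$$\rho_o(B)=\int T_o(B+C)^2\lambda(dC).$$
Given $\delta>0$, call a nonempty $B$ *heavy* if $\rho_o(B)>\delta$ for some $o$. The *heavy part* $T^{\rm h}$ is the restriction of $T$ to multisets that contain a heavy subset.

**Lemma C.1** (Planting decoys). *Suppose $\sum_o\int T_o^2\,d\lambda\le1$. For each $M\ge1$ there is a random $Z$ with $\mathbb E|Z|\le Mr4^r/\delta$ such that, for all bounded functions $G_o$,*
$$\Big|\mathbb E\sum_o\int T_o^{\rm h}(A)D_AG_o(Z)\,\lambda(dA)\Big|^2\le\frac{2^r}M\sup_{Y}\sum_o\int_{|C|\le r}(D_CG_o(Y))^2\lambda(dC).$$

**Lemma C.2** (Hypercontractivity, after [10]). *Suppose $\hat f=T$ is supported on sizes at most $r$, and $\rho(B)\le\delta$ for all $B$, including $B=\emptyset$. Then $\mathbb Ef^4\le54^r\delta\int T^2d\lambda$.*

A *kernel of order $j$* is a real symmetric function on $\mathcal X^j$, with norm taken in $L^2(\nu^j)$. Write $D^jG(Y)$ for the kernel of $j$-th differences of $G$ at $Y$, and put $D_TG=\langle T,D^jG\rangle$.

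**Definition C.3.**

- A real function $G$ is *$j$-smooth* if $\|D^aG(Y)\|\le1$ for all $Y$ and $0\le a\le j$.
- A random dataset $Z$ *$\gamma$-erases* a kernel $T$ of order $j$ if $|\mathbb E\,D_TG(Z)|\le\gamma$ for every $j$-smooth $G$.
- The *flattenings* of $T$ are the operators $L^2(\nu^a)\to L^2(\nu^{j-a})$ that it defines for $0<a<j$.
- $T$ is *$L$-regular* if $\|T\|\le1$, its flattenings have operator norm at most $L^{-10}$, and $\|T(x,\cdot)\|\le L^{-5j}$ for all $x\in\mathcal X^a$ and $1\le a\le j$.

**Lemma C.4** (Erasing regular kernels). *Let $j\ge1$ and $L\ge(2j)^{9j}$. Given at most $L$ kernels of order $j$ that are $L$-regular, some $Z$ with $\mathbb E|Z|\le2\kappa+L^5$ $(2/L)$-erases all of them.*

**Lemma C.5** (Erasing all kernels). *Let $r\ge1$ and $L\ge(2r)^{9r}$. Given at most $L$ kernels with orders in $[1,r]$ and norms at most $1$, some $Z$ with $\mathbb E|Z|\le4r\kappa+L^{100r^{4.5}}$ $(4/L)$-erases all of them.*

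**Reduction to a finite space.** By martingale convergence, there are a finite partition of $\mathcal X$ and a selector $F^\circ$ that reads only the cells of the rows, with $\Pr[F^\circ(S)\ne F(S)]\le\min\{p,1/n\}$. Discard cells of probability zero.

An attack on cells lifts to rows by drawing each poison row from $\mathcal D$ conditioned on its cell. Given the multiset of cells, the poisoned dataset is then independent of $F^\circ(S)$. So, at the cost of changing the constants, we may assume that $\mathcal X$ is finite.

**Reduction to Poisson samples.** We may assume $n^{0.9}\le k\le n$, since (b) is trivial for smaller $k$. Put
$$\nu_0=(n+n^{2/3})\mathcal D,\qquad\varepsilon=k/(8n).$$
Extend $S$ to an infinite i.i.d. sequence. Let $Y$ consist of its first $N$ rows, where $N$ is an independent Poisson variable of mean $n+n^{2/3}$. Then $Y\sim\mathrm{Poi}(\nu_0)$.

The adversary injects rows $n+1,\dots,N$, an independent $Y'\sim\mathrm{Poi}(\varepsilon\nu_0)$, and an independent $Z$ to be chosen below. All of these rows are independent of $S$. It injects nothing if $N<n$ or if the budget would be exceeded. By Poisson tail bounds and Markov's inequality, this has probability at most
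$$2\mathbb E|Z|/k+O(1/n).\tag{4}$$

It remains to bound $\Gamma=\Pr[g(Y+Y'+Z)=F(S)]$ for an arbitrary $g$. Define
$$\psi_o(Y)=\Pr[F(S)=o\mid Y],\qquad G_o(z)=\Pr[g(Y+Y'+z)=o].$$
Let $\lambda_0$ correspond to $\nu_0$. Theorem B.1, used with intensities $\nu_0$ and $(1+\varepsilon)\nu_0$, gives
$$\Gamma=\mathbb E\sum_o\int\hat\psi_o(A)D_AG_o(Z)\,\lambda_0(dA)\tag{5}$$
and, for every $z$,
$$\sum_o\int\hat\psi_o^2\,d\lambda_0\le1,\qquad\int\hat\psi_o^2\,d\lambda_0\le p,\qquad\sum_o\int(1+\varepsilon)^{|A|}(D_AG_o(z))^2\lambda_0(dA)\le1.\tag{6}$$
By Cauchy–Schwarz, the multisets with $|A|>r$ contribute at most
$$e^{-\varepsilon(r+1)/4}\tag{7}$$
to (5).

**Putting things together for (b).** Let $\ell=\min\{\ln(1/p),\frac14\ln n\}$, and take $r=\lfloor\ell/8\rfloor$, $\delta=e^{-\ell}$ and $M=e^\ell$. Let $T_o$ be the restriction of $\hat\psi_o$ to sizes at most $r$. Choose $Z$ by Lemma C.1 with $\nu=\nu_0$.

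Then $\mathbb E|Z|\le e^{3\ell}\le n^{3/4}$. By (6), the heavy part contributes at most $(2^r/M)^{1/2}\le e^{-\ell/4}$ to (5).

Define $f_o$ by $\hat f_o=T_o-T_o^{\rm h}$, and put $a^2=\sum_o\mathbb Ef_o^2\le1$. By (6), this remaining part contributes at most $a$.

Lemma C.2 applies to each $f_o$. Indeed, for $f_o$ the quantity $\rho(B)$ vanishes for heavy $B$, is at most $\delta$ for other nonempty $B$, and is at most $p\le\delta$ for $B=\emptyset$. Since $\hat f_o$ is a restriction of $\hat\psi_o$ and $\sum_o\psi_o=1$,
$$a^2=\sum_o\mathbb E\psi_of_o\le\mathbb E\max_o|f_o|\le\Big(\sum_o\mathbb Ef_o^4\Big)^{1/4}\le(54^r\delta)^{1/4}\le e^{-\ell/8}.$$
Adding (4) and (7), the probability of a correct guess is $O(e^{-ck\ell/n})$. This proves (b).

**Putting things together for (a).** Repeatedly merge two outputs whose total probability is at most $1/\ln n$. This only makes guessing easier. At most $2\ln n+1$ outputs remain, and $p$ grows by at most $1/\ln n$. Take
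$$r=\lfloor\ln^{1/6}n\rfloor,\qquad L=(2r)^{9r},\qquad\eta=r^{-8},\qquad\nu=\eta\nu_0.$$
For $1\le j\le r$, let $T_{o,j}$ be the restriction of $\hat\psi_o/\sqrt{j!}$ to size $j$. By (6), these kernels have norm at most $1$, and $G_o/\sqrt{j!}$ is $j$-smooth. For large $n$ there are at most $L$ such kernels, so we can choose $Z$ by Lemma C.5.

Since $r^{4.5}\ln L=o(\ln n)$, we have $\mathbb E|Z|\le8n/r^7+n^{o(1)}$. Thus (4) is $O(1/\ln n)$. So is (7), because $\varepsilon r=\Omega(\ln^{1/42}n)$.

The term $A=\emptyset$ in (5) is $\sum_o\Pr[F(S)=o]\,\mathbb EG_o(Z)\le p$. The term with output $o$ and size $j\in[1,r]$ equals
$$\eta^{-j}\,\mathbb E\,D_{T_{o,j}}\big(G_o/\sqrt{j!}\big)(Z).$$
Its absolute value is at most $4r^{8r}/L\le4\cdot2^{-9r}$. These terms sum to $O(1/\ln n)$, which proves (a).

In both parts, $Z$ does not depend on $g$. ∎

### C.4 Proofs of Lemmas C.1, C.2, C.4 and C.5

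**Proof of Lemma C.1.** By (1), $\sum_o\int\rho_o\,d\lambda\le2^r$. So the heavy sets have total $\lambda$-measure at most $2^r/\delta$.

Let $h(A)$ count the heavy subsets of $A$. Put $V_o(B,C)=T_o(B+C)/h(B+C)$ for heavy $B$, and $V_o(B,C)=0$ otherwise. Then
$$T_o^{\rm h}(A)=\sum_{B+C=A}V_o(B,C),\qquad\sum_o\iint V_o^2\,d\lambda\,d\lambda\le1.$$

For each heavy $B$ and each nonempty $B'\subseteq B$, put $N_{B,B'}$ copies of $B'$ into $Z$. These counts are independent Poisson variables with means $M\lambda(B)$. The bound on $\mathbb E|Z|$ follows.

For bounded $f$, we have
$$D_Bf(Z)=\sum_{\emptyset\ne B'\subseteq B}(-1)^{|B|-|B'|}\big(f(Z+B')-f(Z)\big),$$
$$M\lambda(B)\,\mathbb E[f(Z+B')-f(Z)]=\mathbb E[(N_{B,B'}-M\lambda(B))f(Z)].$$
Apply these with $f=D_CG_o$ and use (1). The expectation in the lemma becomes $\mathbb E\sum_o\int R_o(C)D_CG_o(Z)\lambda(dC)$, where
$$R_o(C)=\frac1M\sum_{B,B'}(-1)^{|B|-|B'|}(N_{B,B'}-M\lambda(B))V_o(B,C).$$
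Independence gives $\mathbb E\sum_o\int R_o^2\,d\lambda\le2^r/M$. Cauchy–Schwarz finishes the proof. ∎

**Proof of Lemma C.2.** Theorem B.1 gives $\mathbb E(D_Bf)^2=\rho(B)$. By (2), $\widehat{f^2}(A)$ vanishes for $|A|>2r$, and otherwise is a sum of at most $9^r$ terms. Cauchy–Schwarz and (1) give
$$\mathbb Ef^4\le9^r\iiint\rho(A_1+A_2)\rho(A_2+A_3)\,\lambda(dA_1)\lambda(dA_2)\lambda(dA_3).$$
By (1), the integral of $\rho(A_2+A_3)$ over $A_3$ is at most $2^r\rho(A_2)\le2^r\delta$. The remaining double integral is at most $3^r\int T^2d\lambda$. ∎

**Proof of Lemma C.4.** Call the kernels $T_1,\dots,T_m$. We build a function of modulus one in Gaussian space, move it to Poisson space, and use its squared modulus as the density of the poison.

*Step 1: the attack.* Work with the standard Gaussian on the Euclidean space $L^2(\nu)$. For $t\in[0,L]^m$, put
$$U=\sum_ht_hT_h,\qquad w=\exp(\mathrm i\,\mathsf H_j(U)).$$
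Then $\|U\|\le L^2$, and the flattenings of $U$ have norm at most $L^{-8}$.

Choose a complex number $\omega$ with $\omega^j=-\mathrm i$. By Theorems B.1 and B.2, the rule $\mathbb ED^q(Jf)=\omega^q\,\mathbb E\nabla^qf$ defines a unitary $J$ from complex $L^2(\varphi)$ onto complex $L^2(\mathrm{Poi}(\nu))$. It satisfies
$$D^cJ=\omega^cJ\nabla^c.\tag{8}$$
Let $W=Jw$, so that $\mathbb E|W|^2=1$. Draw $t$ uniformly, and then draw $Z$ with density $|W|^2$ relative to $\mathrm{Poi}(\nu)$.

For $Y\sim\mathrm{Poi}(\nu)$ and each $t$,
$$\mathbb E\big[|Y|\,|W(Y)|^2\big]=\int\mathbb E|W(Y+x)|^2\nu(dx)\le2\kappa+2\|\nabla w\|_2^2\le2\kappa+2j\cdot j!\,L^4.$$
This proves the size bound.

All derivatives of $w$ grow at most polynomially. By (8) and (2), all differences of $W$, and of $GW$ for bounded $G$, are therefore square-integrable. This justifies the use of adjoints below. Also, $t\mapsto W$ is continuously differentiable in $L^2$.

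*Step 2: contraction estimates.* Fix $T=T_h$ and write $P=\mathsf H_j(T)$. For $1\le c\le b\le j$, let $X_{b,c}=\langle\nabla^bP,\nabla^cw\rangle$, contracted over $c$ indices. Put $\alpha_c=\frac{(j!)^2}{(j-c)!}\langle T,U\rangle$. We claim that
$$\|X_{b,c}-\mathrm i\,\mathbf 1_{b=c}\,\alpha_cw\|_2\le2L^{-2},\qquad\|\nabla^cw\|_2\le2L^{3j}.\tag{9}$$

By the chain rule, $\nabla^cw/w$ is a sum over partitions of $[c]$. A partition with $q$ blocks contributes a tensor product of $q$ derivatives of $\mathrm i\mathsf H_j(U)$. Expand $X_{b,c}/w$ by Theorem B.2. Each term is a multiple of the Wick polynomial of a contracted network made of one copy of $T$ and $q$ copies of $U$. No tensor is contracted with itself, and every copy of $U$ shares an index with $T$.

For a given $q$, there are at most $j^j$ partitions, and the derivative prefactors multiply to at most $(j!)^{q+1}$. There are $N\le2qj\le(2j)^2$ indices available for matching, and at most $N^N$ matchings. Passing from the norm of a network to the norm of its Wick polynomial costs at most $\sqrt{N!}$. The product of these four factors is at most $(2j)^{9qj}\le L^q$.

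The terms with $q=1$ in which $T$ and $U$ are fully contracted occur only when $b=c$. They sum to $\mathrm i\alpha_c$.

In every other term, each copy of $U$ has an index that is not joined to $T$. For $q\ge2$, this is because the other copies use at least one index of $T$. Order the copies. Call a copy *good* if it has an uncontracted index or an index joined to a later copy. Every copy is good in this order or in its reverse, so we may assume that at least $q/2$ copies are good.

Build the network by starting with $T$ and attaching the copies in order. A good copy acts through a flattening, so it multiplies the norm by at most $L^{-8}$. Any other copy multiplies it by at most $\|U\|\le L^2$. The network therefore has norm at most $L^{-3q}$.

Since $|w|=1$, summing $L^qL^{-3q}$ over $q\ge1$ proves the first bound in (9). For the second, use the same expansion without $T$, and bound each network by $\|U\|^q\le L^{2q}$.

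*Step 3: the derivative in $t_h$.* We have $\nabla_Tw=X_{j,j}/j!$. By (3),
$$\nabla_T^*w=Pw+\sum_{c=1}^j\frac{(-1)^c}{c!}X_{c,c}.$$
When we add these two expressions, the main terms from (9) cancel, because
$$\frac{\alpha_j}{j!}+\sum_{c=1}^j\frac{(-1)^c\alpha_c}{c!}=j!\,\langle T,U\rangle\sum_{c=0}^j(-1)^c\binom jc=0.$$
Hence $\|(\nabla_T+\nabla_T^*)w-Pw\|_2\le6L^{-2}$.

By (8) and the choice of $\omega$, we have $(D_T^*-D_T)J=\mathrm iJ(\nabla_T^*+\nabla_T)$. Also $\partial_{t_h}w=\mathrm iPw$. Therefore
$$\|(D_T^*-D_T)W-\partial_{t_h}W\|_2\le6L^{-2}.\tag{10}$$

*Step 4: erasure.* Let $G$ be $j$-smooth. By (2),
$$D_T(GW)=W\,D_TG+G\,D_TW+\mathcal E.$$
Here $\mathcal E$ is a sum of fewer than $3^j$ terms, one for each remaining splitting $(A_1,A_2,A_3)$ of the $j$ variables. There are two kinds.

- If $A_2$ is empty, then $c=|A_3|$ satisfies $0<c<j$. By smoothness, (8) and (9), the term has $L^2$ norm at most $\|\langle T,D^cW\rangle\|_2=\|X_{j,c}\|_2/j!\le2L^{-2}$.
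- If $A_2$ is nonempty, fix its variables. The resulting section of $T$ has norm at most $L^{-5j}$. Apply Cauchy–Schwarz first in the other variables, and then in those of $A_2$. The term has norm at most $L^{-5j}\|D^{|A_2|+|A_3|}W\|_2\le2L^{-2}$.

Take the inner product with $W$, move $D_T$ to its adjoint, and take real parts. Using (10),
$$\begin{aligned}\mathbb E\big[|W|^2D_TG\big]&=\operatorname{Re}\langle(D_T^*-D_T)W,GW\rangle-\operatorname{Re}\langle W,\mathcal E\rangle\\&=\tfrac12\,\partial_{t_h}\mathbb E\big[|W|^2G\big]+e(t),\end{aligned}$$
where $|e(t)|\le(6+2\cdot3^j)L^{-2}\le1/L$.

Finally, $\mathbb E[|W|^2G]$ always lies in $[-1,1]$. So the derivative term averages to at most $1/L$ in absolute value over $t_h\in[0,L]$. Thus $|\mathbb E\,D_TG(Z)|\le2/L$. ∎

**Proof of Lemma C.5.** We use two closure properties.

- If $Z$ $\gamma$-erases $T$, then so does $Z+Z'$ for any independent $Z'$. Indeed, $\mathbb E\,G(\cdot+Z')$ is $j$-smooth whenever $G$ is.
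- If $Z$ $\gamma$-erases a kernel $U$ of order $a$, and $\|V\|\le1$, then $Z$ $\gamma$-erases the symmetrization $\operatorname{Sym}(U\otimes V)$. Indeed, $D_{\operatorname{Sym}(U\otimes V)}G=D_U(D_VG)$, and $D_VG$ is $a$-smooth.

We argue by induction on $r$.

*Decomposition.* Let $T$ be one of the kernels, of order $j$. Put $\tau=L^{-10}/2$, and define heavy parts using $\delta=L^{-11j}$. Starting with $R=T$, apply either of the following steps for as long as possible.

1. Suppose a flattening of $R$ has norm greater than $\tau$. Choose unit kernels $U,V$ with $\langle R,U\otimes V\rangle>\tau$, where $U$ has order between $1$ and $j/2$. Subtract $\tau\operatorname{Sym}(U\otimes V)$ from $R$.
2. Suppose $\|R^{\rm h}\|>\tau$. Subtract $R^{\rm h}$ from $R$.

Each step lowers $\|R\|^2$ by at least $\tau^2$, so there are at most $4L^{20}$ steps.

At the end, $R-R^{\rm h}$ is $L$-regular. Its flattenings have norm at most $2\tau$, and its sections have squared norm at most $j!\,\delta\le L^{-10j}$. Thus $T$ is a sum of one regular kernel, at most $5L^{20}$ heavy parts of kernels of norm at most $1$, and at most $4L^{20}$ products with coefficient $\tau$.

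*Regular kernels.* Apply Lemma C.4 once for each order. This uses at most $r(2\kappa+L^5)$ rows in expectation, and contributes error $2/L$ for each $T$.

*Heavy parts.* We have $D_{R^{\rm h}}G=j!\int R^{\rm h}(A)D_AG\,\lambda(dA)$. A $j$-smooth $G$ satisfies $\int_{|C|\le j}(D_CG)^2\lambda(dC)\le\sum_a1/a!<3$. So Lemma C.1 with $M=L^{46}$ erases each heavy part with error at most
$$j!\,(3\cdot2^j/M)^{1/2}\le L^{-22},$$
using at most $L^{58r}$ rows in expectation. All heavy parts together use at most $L^{80r}$ rows, and contribute error at most $1/L$ for each $T$.

*Products.* There are none when $r=1$. Otherwise there are at most $4L^{21}$ factors $U$, all of order at most $\lfloor r/2\rfloor$. Apply the induction hypothesis to them with $L^{22}$ in place of $L$. Since $22/2^{4.5}<0.98$, this uses at most $2r\kappa+L^{98r^{4.5}}$ rows in expectation. By the second closure property, the error for each $T$ is at most $4L^{20}\cdot\tau\cdot4L^{-22}\le1/L$.

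Let $Z$ be the union of these datasets, drawn independently. By the first closure property and linearity, it $(4/L)$-erases every $T$. Its expected size is at most
$$4r\kappa+rL^5+L^{80r}+L^{98r^{4.5}}\le4r\kappa+L^{100r^{4.5}}.\qquad∎$$
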